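\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}_{\mathcal{X}}}
\newcommand{\Jm}{\mathcal{J}_{\mathcal{X},m}}
\newcommand{\Lm}{\mathcal{L}_{\mathcal{X},m}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{An elementary proof of the quadratic surrogate bound for collective nonlinear dimension reduction}
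\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with the learning of one polynomial feature map for a whole family of high-dimensional functions.
Pasco and Nouy showed that, for $s$-concave inputs, the non-convex loss arising from Poincar\'e inequalities is controlled by a power of a quadratic surrogate.
Their proof uses small and large deviation inequalities which rest on the localization theorem of convex geometry.
We give a short self-contained proof.
It averages the loss over dilations close to the identity, and then uses only an elementary estimate for univariate polynomials and H\"older's inequality.
The resulting bound has the same exponent and a smaller constant, and it involves the supremum of the Gram determinant of the feature gradients in place of its moments.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A function of many variables is easier to approximate once a few relevant features of its input have been identified.
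In the \emph{collective} setting, one is given continuously differentiable functions $u_y=u(\cdot,y)$ on $\cX\subset\R^d$, indexed by $y\in\cY$, and independent random variables $\X\in\cX$ and $Y\in\cY$.
One looks for an approximation
\[
  u_Y(\X)\approx f(g(\X),Y),
\]
in which the \emph{feature map} $g:\cX\to\R^m$, $m\le d$, is shared by all members of the family.

Gradients of $u$ can guide the choice of $g$.
For linear features this is the active subspace method \cite{CDW}.
For nonlinear features, Bigoni, Marzouk, Prieur and Zahm \cite{BMPZ} derived a loss from Poincar\'e inequalities on the level sets of $g$.
Its collective version is
\begin{equation}
\label{eq:J}
  \J(g):=\E\big[\|\Pi^\perp_{\nabla g(\X)}\nabla u_Y(\X)\|_2^2\big].
\end{equation}
Here $\nabla g\in\R^{d\times m}$ has columns $\nabla g_1,\dots,\nabla g_m$, the matrix $\Pi_A$ projects orthogonally onto the range of $A$, and $\Pi_A^\perp:=I_d-\Pi_A$.

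Because such losses are not convex, Nouy and Pasco \cite{NP} proposed to minimize quadratic surrogates instead.
The collective surrogate was introduced in \cite{PN}.
Let $M(\x):=\E_Y[\nabla u_Y(\x)\nabla u_Y(\x)^T]$ have eigenvalues $\lambda_1(\x)\ge\dots\ge\lambda_d(\x)$, and let $V_m(\x)\in\R^{d\times m}$ be a measurable choice of orthonormal eigenvectors for the first $m$ of them.
The surrogate is
\begin{equation}
\label{eq:L}
  \Lm(g):=\E\big[\lambda_1(\X)\,\|\Pi^\perp_{V_m(\X)}\nabla g(\X)\|_F^2\big].
\end{equation}
The main result of Pasco and Nouy \cite[Proposition 2.14]{PN} applies when $\X$ is $s$-concave with $s>0$ and $g$ is a normalized polynomial of degree at most $\ell+1$.
It gives, with explicit constants,
\begin{equation}
\label{eq:informal}
  0\le\J(g)-\varepsilon_m\lesssim\Lm(g)^{\frac1{1+2\ell m}},
  \qquad
  \varepsilon_m:=\sum_{i>m}\E[\lambda_i(\X)].
\end{equation}

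The proof in \cite{PN}, which is the only one we know of, goes through a small deviation inequality for the least singular value of $\nabla g(\X)$.
It requires a small ball estimate for a determinant, a uniform bound on $\nabla g$, and a comparison of medians with moments \cite[Propositions 3.4 and 3.5]{NP}.
These come from the Remez inequality \cite{Remez} and the sharp dilation inequality of Fradelizi \cite{Fra}, found independently by Bobkov and Nazarov \cite{BN}.
Fradelizi's proof in turn uses the localization theorem in the form of \cite{FG}.

\subsection{Contributions and outline}

Our contribution is a proof of \eqref{eq:informal} that needs none of these results.
We place the origin at a point where the density of $\X$ is positive, and we work on the short segments $\{t\X:|t-1|\le s/2\}$.
Along such a segment, one estimate for univariate polynomials controls both the norm and the Gram determinant of $\nabla g$.
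H\"older's inequality then gives the result directly, with no deviation inequality for $\X$, no median, and no threshold to optimize.

The statement obtained is slightly stronger than that of \cite{PN}.
Firstly, the constant $2^9m^{1/(4\ell)}s^{-1}\min\{s^{-1},3p\ell m\}$ is lowered to $2^{10}s^{-1}$.
Secondly, the $L^p$ norm of the Gram determinant, which enters with a negative power, is replaced by its $L^\infty$ norm.

Several ingredients have earlier sources.
The linear algebra in Lemma~\ref{lem:pointwise} is a condensed form of \cite[Lemmas 2.6 and 2.7]{PN}, and the passage from the least singular value to the determinant follows \cite{NP}.
Lemma~\ref{lem:remez} is a non-sharp integral form of the Remez inequality, proved by the classical device of averaging the logarithm of each linear factor, as for instance in \cite{Mahler}.
Restricting a polynomial to the rays issued from one point is the idea behind the multivariate Remez inequality of Brudnyi and Ganzburg \cite{BG}, which was extended to weighted measures in \cite{Fra,Gan}.
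What we add is the averaging over short segments, whose role is explained in Remark~\ref{rmk:short}.

Section~\ref{sec:collective} contains the complete proof, and Section~\ref{sec:conclusion} gives a summary and a perspective.
The grouped settings of \cite[Sections 3 and 4]{PN} do not depend on \eqref{eq:informal} and are not revisited.

\section{Collective dimension reduction}
\label{sec:collective}

In this section we bound the truncated loss of \cite{PN},
\begin{equation}
\label{eq:Jm}
  \Jm(g):=\E\big[\|\Pi^\perp_{\nabla g(\X)}\Pi_{V_m(\X)}\nabla u_Y(\X)\|_2^2\big].
\end{equation}
Firstly, Section~\ref{subsec:pointwise} compares the integrands of $\Jm$ and $\Lm$.
Secondly, Section~\ref{subsec:univariate} proves the univariate estimate.
Thirdly, Section~\ref{subsec:bound} combines the two and recovers \eqref{eq:informal}.

\subsection{Comparing the truncated loss with its surrogate}
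\label{subsec:pointwise}

For a fixed feature map $g$, we define four nonnegative functions of $\x$,
\begin{align*}
  a&:=\E_Y\big[\|\Pi^\perp_{\nabla g}\Pi_{V_m}\nabla u_Y\|_2^2\big],
  & D&:=\det(\nabla g^T\nabla g),\\
  b&:=\lambda_1\|\Pi^\perp_{V_m}\nabla g\|_F^2,
  & T&:=\tfrac1m\|\nabla g\|_F^2 .
\end{align*}
Thus $\Jm(g)=\E[a(\X)]$ and $\Lm(g)=\E[b(\X)]$.
The four functions are related as follows.

\begin{lemma}
\label{lem:pointwise}
It holds pointwise that $aD\le e\,T^{m-1}b$.
\end{lemma}

\begin{proof}
We may assume $D>0$.
Then $\nabla g$ has singular values $\sigma_1\ge\dots\ge\sigma_m>0$, and $P:=\Pi_{\nabla g}$ and $Q:=\Pi_{V_m}$ both have trace $m$.
Since $QMQ\preceq\lambda_1Q$ and $\sigma_m^2P\preceq\nabla g\nabla g^T$,
\[
  a=\Tr\big((I_d-P)QMQ\big)
  \le\lambda_1\Tr\big((I_d-P)Q\big)
  =\lambda_1\Tr\big((I_d-Q)P\big)
  \le b/\sigma_m^2 .
\]
Finally, $D/\sigma_m^2=\prod_{i<m}\sigma_i^2$ equals $1$ if $m=1$.
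Otherwise it is at most $(\frac{m}{m-1}T)^{m-1}\le e\,T^{m-1}$, by the inequality of arithmetic and geometric means.
\end{proof}

\subsection{An estimate for univariate polynomials}
\label{subsec:univariate}

The next lemma bounds a polynomial on an interval in terms of any weighted average of its modulus.

\begin{lemma}
\label{lem:remez}
Let $I$ be a compact interval of length $|I|$, let $w:I\to[0,1]$ be measurable, and set $\delta:=\int_Iw$.
Then every polynomial $q$ of degree at most $n$ satisfies
\[
  \delta^{\,n+1}\max_I|q|\le(3e|I|)^n\int_I|q|\,w .
\]
\end{lemma}

\begin{proof}
We may assume $\delta>0$ and $q\ne0$.
Let $t_0$ maximize $|q|$ on $I$, let $\tau$ be a random variable with density $w/\delta\le1/\delta$, and set $c:=3|I|/\delta\ge3$.
For a complex root $z$ of $q$, the ratio $\xi:=|t_0-z|/|\tau-z|$ is at most $1+|I|/|\tau-z|$.
Hence for $v\ge3$,
\[
  \Prob[\xi>v]\le\Prob\Big[|\tau-z|<\frac{|I|}{v-1}\Big]\le\frac{2|I|}{\delta(v-1)}\le\frac cv ,
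\]
and therefore $\E[\log(\xi/c)]\le\int_0^\infty\Prob[\xi>ce^r]\,dr\le1$.
Summing over the at most $n$ roots, counted with multiplicity, and using Jensen's inequality, we obtain
\[
  \log|q(t_0)|\le n\log(ec)+\E[\log|q(\tau)|]\le n\log(ec)+\log\E[|q(\tau)|].
\]
This is the claim, since $\E[|q(\tau)|]=\delta^{-1}\int_I|q|\,w$.
\end{proof}

\subsection{Bounding the loss by the surrogate}
\label{subsec:bound}

We recall the class of input distributions, in the form used in \cite{PN}, which goes back to Borell \cite{Borell}.

\begin{definition}[$s$-concave distribution]
\label{def:sconcave}
Let $s\in(0,1/d]$.
A probability density $\rho$ on $\R^d$ defines an $s$-concave distribution if the set $\{\rho>0\}$ is convex and $\rho^\kappa$ is concave on it, where $1/\kappa=1/s-d$.
For $s=1/d$, this means that $\rho$ is constant on that set.
\end{definition}

We can now state and prove the main result.

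\begin{proposition}
\label{prop:main}
Let $d\ge2$ and $1\le m\le d$.
Assume that $\X$ has an $s$-concave distribution with density $\rho$ and $s\in(0,1/d]$, and that $\E_Y[\|\nabla u_Y(\X)\|_2^2]\le1$ almost surely.
Let $g$ be a polynomial of total degree at most $\ell+1\ge2$ with $\E[\|\nabla g(\X)\|_F^2]\le m$.
Then for every $\x_0$ with $\rho(\x_0)>0$,
\begin{equation}
\label{eq:main}
  \det\big(\nabla g(\x_0)^T\nabla g(\x_0)\big)\,\Jm(g)^{1+2\ell m}
  \le\big(2^{10}s^{-1}\big)^{2\ell m}\,\Lm(g).
\end{equation}
\end{proposition}

\begin{proof}
After a translation, $\x_0=0$.
Set $k:=2\ell m$ and $h:=s/2\le1/4$.
The polynomials $D$ and $T$ have degrees at most $k$ and $2\ell$, and the assumptions give $\E[T(\X)]\le1$ and $a(\X)\le1$ almost surely.
Setting $a=b=0$ outside a set of probability one, we may assume that $a\le1$ and Lemma~\ref{lem:pointwise} hold on all of $\R^d$.

For $0<t\le1$, concavity on the segment $[0,\x]$ gives $\rho(t\x)\ge t^{1/s-d}\rho(\x)$, which is also true when $\rho(\x)=0$.
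Replacing $(t,\x)$ by $(1/t,t\x)$ gives the reverse inequality for $t\ge1$.
Since $(1-h)^{1/s}\ge1/2$ and $(1+h)^{1/s}\le\sqrt e\le2$, we get for all $\x\in\R^d$,
\begin{equation}
\label{eq:dilation}
  t^d\rho(t\x)\ge\tfrac12\rho(\x)\ \text{ if } t\in[1-h,1],
  \qquad
  t^d\rho(t\x)\le2\rho(\x)\ \text{ if } t\in[1,1+h].
\end{equation}
We will combine these bounds with the change of variables
\begin{equation}
\label{eq:change}
  \int_{\R^d}\varphi(t\x)\,t^d\rho(t\x)\,d\x=\E[\varphi(\X)],
  \qquad \varphi\ge0,\ t>0 .
\end{equation}

Firstly, we bound $T^*(\x):=\max_{|t-1|\le h}T(t\x)$ in expectation.
For $t\in[1-h,1]$, \eqref{eq:dilation} and \eqref{eq:change} give $\E[T(t\X)]\le2$.
Lemma~\ref{lem:remez}, with $q(t)=T(t\X)$, $I=[1-h,1+h]$ and $w$ the indicator function of $[1-h,1]$, then yields
\begin{equation}
\label{eq:Tstar}
  \E[T^*(\X)]\le\frac{(6e)^{2\ell}}{h}\int_{1-h}^1\E[T(t\X)]\,dt\le2\,(6e)^{2\ell}\le24^{2\ell}.
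\end{equation}

Secondly, we average the two integrands over $t\in[1,1+h]$.
For $\rho(\x)>0$ and $\varphi\in\{a,b\}$, set
\[
  \bar\varphi(\x):=\int_1^{1+h}\varphi(t\x)\,\omega(t,\x)\,dt,
  \qquad
  \omega(t,\x):=\frac{t^d\rho(t\x)}{2\rho(\x)} .
\]
For these $t$, \eqref{eq:dilation} shows that $\omega\le1$, and that $\rho(t\x)=0$ whenever $\rho(\x)=0$.
Hence \eqref{eq:change} gives $\E[\bar a(\X)]=\frac s4\Jm(g)$ and $\E[\bar b(\X)]=\frac s4\Lm(g)$.
We apply Lemma~\ref{lem:remez} to $q(t)=D(t\x)$ on $I=[0,5/4]$, with $w(t)=a(t\x)\omega(t,\x)$ on $[1,1+h]$ and $w=0$ elsewhere.
Together with Lemma~\ref{lem:pointwise}, this yields
\[
  D(0)\,\bar a(\x)^{k+1}
  \le\Big(\frac{15e}4\Big)^k\int_1^{1+h}(aD)(t\x)\,\omega(t,\x)\,dt
  \le e\Big(\frac{15e}4\Big)^kT^*(\x)^{m-1}\,\bar b(\x).
\]

Finally, we take $(k+1)$-th roots and then expectations.
Since $\frac{m-1}{k+1}+\frac1{k+1}\le1$, H\"older's inequality gives
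\[
  D(0)\Big(\frac s4\Jm(g)\Big)^{k+1}
  \le e\Big(\frac{15e}4\Big)^k\,\E[T^*(\X)]^{m-1}\,\frac s4\Lm(g).
\]
By \eqref{eq:Tstar} we have $e\,\E[T^*(\X)]^{m-1}\le24^k$.
Thus $D(0)\Jm(g)^{k+1}\le(360e/s)^k\Lm(g)$, and $360e<2^{10}$.
\end{proof}

The result of Pasco and Nouy follows, with its original assumptions and constants.

\begin{corollary}[{\cite[Proposition 2.14]{PN}}]
\label{cor:PN}
Let $2\le m\le d$, let $\X$ have an $s$-concave distribution with $s\in(0,1/d]$, and let $\|\nabla u_Y(\X)\|_2\le1$ almost surely.
Let $\cG_m$ be a set of polynomial feature maps of total degree at most $\ell+1\ge2$, each satisfying $\E[\|\nabla g(\X)\|_F^2]\le m$.
For $p\ge1$, set
\[
  \gamma:=2^9m^{\frac1{4\ell}}s^{-1}\min\{s^{-1},3p\ell m\},
  \qquad
  \nu_{\cG_m,p}:=\inf_{g\in\cG_m}\E\big[\det(\nabla g(\X)^T\nabla g(\X))^p\big]^{\frac1p}.
\]
Then for all $g\in\cG_m$,
\begin{equation}
\label{eq:PN}
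  0\le\J(g)-\varepsilon_m\le\Jm(g)
  \le\gamma\,\nu_{\cG_m,p}^{-\frac1{1+2\ell m}}\,\Lm(g)^{\frac1{1+2\ell m}},
\end{equation}
the last bound being void if $\nu_{\cG_m,p}=0$.
Moreover, $\gamma$ can be replaced by the smaller constant $2^{10}s^{-1}$.
\end{corollary}

\begin{proof}
We have $\nu_{\cG_m,p}\le\sup_{\{\rho>0\}}D$, and $1\le2^{10}s^{-1}<\gamma$ because $s^{-1}\ge d\ge m\ge2$.
Taking the supremum over $\x_0$ in \eqref{eq:main} therefore gives the last inequality, with either constant.

The first two inequalities are \cite[(2.5) and (2.7)]{PN}, and we include the argument.
With $P=\Pi_{\nabla g}$ and $Q=\Pi_{V_m}$, we have $M=QMQ+(I_d-Q)M(I_d-Q)$, where the last term has trace $\sum_{i>m}\lambda_i$.
Also $\Tr(PM)\le\sum_{i\le m}\lambda_i$, since $P$ is an orthogonal projector of rank at most $m$.
Thus $0\le\Tr((I_d-P)M)-\sum_{i>m}\lambda_i\le a$, and we take expectations.
\end{proof}

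\begin{remark}
\label{rmk:short}
One could instead apply the multivariate Remez inequality of \cite{BG,Fra,Gan} to $D$ and to $T$ separately.
However, bounding $T$ on the whole support costs a factor of order $s^{-2\ell}$.
For $m\ge2$ the final constant then grows faster than $s^{-1}$ as $s\to0$, so this does not recover $\gamma$.
On the short segments, the bound \eqref{eq:Tstar} costs no power of $s$.
It holds only in expectation, but H\"older's inequality requires nothing more.
\end{remark}

\section{Conclusion and perspectives}
\label{sec:conclusion}

\subsection{Conclusion}

We derived the collective surrogate bound of \cite{PN} from a trace inequality, an estimate for univariate polynomials and the change of variables $\x\mapsto t\x$.
The localization theorem and the deviation inequalities built on it are not needed, and the constant $2^{10}s^{-1}$ depends neither on the degree nor on the number of features.

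\subsection{Perspectives}

Concavity entered the proof only through the inequality $\rho(\x_0+t\x)\ge t^{1/s-d}\rho(\x_0+\x)$ for $0<t\le1$.
This is $(1/s)$-unimodality about $\x_0$ in the sense of Olshen and Savage \cite{OS}.
Hence \eqref{eq:main} holds at $\x_0$ for every density with this property, including the uniform density on a domain that is star-shaped about $\x_0$.
Using this for dimension reduction on such domains would still require Poincar\'e inequalities on the level sets of $g$, which we have not studied.

\end{document}
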